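# A Short Proof of Balanced Dispersion for $pn+1$ and $pn+2$ Co-located Agents in 1-Bounded 1-Interval Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced dispersion asks $k$ mobile agents to spread over the $n$ nodes of a graph so that the loads of any two nodes differ by at most one. Saxena, Kaur and Mondal solved it for $k\in\{pn+1,pn+2\}$ co-located agents that know $n$, on dynamic graphs that stay connected and miss at most one edge per round. Their agents use face-to-face communication and 0-hop visibility, and need $O(n^4\max\{\log n,\log p\})$ rounds and $O(\max\{\log n,\log p\})$ bits each. We prove this theorem from two short lemmas, in the same model and with the same memory bound. The number of rounds drops to at most $n^4\lceil\log_n k\rceil+1$. Separately, we give brief proofs of their impossibility results and of their $O(k)$ bound for agents with global communication and 1-hop visibility.

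*Keywords:* Mobile agents, Dispersion, Load balancing, Dynamic graphs, Tarry's traversal.

## 1. Introduction

In the *dispersion problem* of Augustine and Moses [1], $k\le n$ agents must move to distinct nodes of an $n$-node graph. Saxena, Kaur and Mondal [2] extended the problem to arbitrary $k$ by treating the agents as units of load.

**Definition 1 ($k$-balanced dispersion [2]).** The *load* of a node is the number of agents on it. A configuration is *dispersed* if every load lies between $\lfloor k/n\rfloor$ and $\lceil k/n\rceil$, or equivalently, if any two loads differ by at most one. The agents must reach a dispersed configuration and terminate.

The task is delicate even if an adversary removes only one edge per round, because this is enough to stop any group that stays together. The main theorem of [2] (Theorem 8.2 there) shows that $pn+1$ or $pn+2$ co-located agents that know $n$ can nevertheless succeed, without seeing or communicating beyond their own node. Our purpose is to give a simple proof of that theorem.

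## 2. Model

We work in the model of [2].

**Dynamic graph:** The *footprint* $G$ is a simple graph with $n\ge2$ nodes and $m$ edges, so $2m\le n^2-n$. (For $n=1$ there is nothing to do.) Nodes have neither names nor storage. The edges at a node $v$ carry fixed port numbers $0,\dots,\deg(v)-1$, where degrees always refer to $G$.

In each round an adversary chooses a spanning subgraph of $G$, called the *snapshot*. The dynamic graph is *$\ell$-bounded 1-interval connected* if every snapshot is connected and misses at most $\ell$ edges. It is *temporally connected* if, from any round on, every node can reach every other along edges that are present in strictly increasing rounds.

**Agent:** Agents are deterministic and have distinct IDs in $[1,n^c]$, for a constant $c$. In each synchronous round an agent communicates, computes, and may try one port. It crosses the edge if the edge is present and stays in place otherwise. It learns whether the attempt succeeded and, if so, its port of entry. Memory is the number of bits an agent keeps between rounds.

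**Communication model:** With *face-to-face (f-2-f)* communication, only agents on the same node exchange messages. With *global* communication, all agents do.

**Visibility model:** With *0-hop visibility*, an agent sees the agents and ports of its own node, but not which edges are present. With *1-hop visibility*, it also sees the present edges at its node and the agents at their other ends.

## 3. Related work

The closest work is [2], which contains the only earlier proof of the theorem that we know. It runs two depth-first searches (DFS), using settled agents as node storage as in [1]. One group insists on its route, while the other gives way at missing edges. Three counters govern waiting, restarting and halving of the groups, and labels distinguish old searches from new ones. This takes eight procedures for $k=n+1$, and a further three-phase reduction handles general $p$. We borrow three things from that proof: settled agents as storage, the pairing of an insisting group with a yielding one, and the final step that separates two surplus agents.

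Related explorations appear in work on black hole search, where nodes have whiteboards. Kaur and Saxena [3] describe a two-agent version under 1-hop visibility, in which the second agent skips a missing edge or restarts, depending on its DFS state. Bileski and Miller [4] use a DFS exploration by three or more agents. These papers do not treat balanced dispersion, where the explorers are used up as they travel.

In place of DFS we use Tarry's traversal [5], implemented with a cyclic pointer as in the rotor-router [6]. Lemma 5.1 is the classical argument for that traversal, with missing edges read as loops. Rotor-routers were used to explore dynamic graphs by Gotoh et al. [7]. Section 7 uses the sliding operation of Kshemkalyani, Molla and Sharma [8].

## 4. Our contribution

1. We reprove the main theorem of [2], with a better time bound (Theorem 5.1). Three changes make the proof short.
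   - The yielding group restarts on a fixed clock, and the groups never coordinate their routes. This removes the labels and all cases about where and in which state the groups meet.
   - Every visit tops a node up to $p$ agents, so no reduction to $k=n+1$ is needed.
   - The insisting group releases a new party whenever it has been blocked for a whole period of the clock. A single count then gives both correctness and running time.
2. We give brief proofs of the other results listed as contributions in [2] (Sections 6 and 7). These follow the constructions of [2] and shorten their analysis. Section 5 does not depend on them.

No proof below relies on a cited result.

## 5. Rooted $k$-balanced dispersion in 1-bounded 1-interval connected graphs

Let $k=pn+q$ with $p\ge0$ and $q\in\{1,2\}$. The agents start on one node, know $n$, and have f-2-f communication and 0-hop visibility. By counting themselves they obtain $k$ and $p=\lfloor (k-1)/n\rfloor$. Put $J=\lceil\log_n k\rceil$ if $p\ge1$, and $J=0$ if $p=0$. A *settled* agent never moves again, and a node is *full* if it has $p$ settled agents.

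**High-level idea:** A *convoy* traverses the graph, fills the nodes it meets, and retries each edge until it gets across. To hold the convoy, the adversary must spend its one missing edge, so the graph is static while the convoy is held. During that time a party of *scouts* can traverse the whole graph. As long as some node is not full, a long delay therefore uses up the scouts, and the convoy can release the next party. After at most $n$ parties the convoy is gone, and the last party becomes a new convoy, with a size bound $n$ times smaller.

### 5.1. The algorithm

Besides its ID, $n$, $k$ and a round counter, each agent maintains the following parameters.

- **role:** convoy ($C$), scout ($S$) or settled.
- **prt_in:** its most recent port of entry, initially $0$.
- **Two bits:** whether its last attempt failed, and whether it has crossed an edge in the current epoch (see Algorithm 1).

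The first agent to settle at $v$ also keeps two pointers $\pi_C(v)$ and $\pi_S(v)$. Each is a port of $v$ or $\bot$, and is initially $\bot$.

**Algorithm 1.**

```
1  for j = J-1 down to 0:                                    (phase j)
2      all unsettled agents take role C; all pointers π_C become ⊥
3      repeat n² times:                                      (an epoch)
4          all pointers π_S become ⊥
5          for n² rounds: at every node, Fill and then Move
6          if the convoy crossed no edge in this epoch, then n^j of
               its agents (all of them, if fewer remain) take role S
7  in one last round, Separate; then terminate
```

**Fill.** Unsettled agents at $v$ settle one by one until $v$ is full or none is left.

**Move.** For each $X\in\{C,S\}$, the agents of role $X$ at $v$, if there are any, update $\pi_X(v)$ and then all try that port. The update is as follows.

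- If $\pi_X(v)=\bot$, it becomes $(\mathit{prt\_in}+1)\bmod\deg(v)$.
- Otherwise it increases by one modulo $\deg(v)$, unless $X=C$ and the last attempt failed.

**Separate.** If two unsettled agents share a node $v$, the one with the smaller ID tries port $0$. The other tries port $1$ if $\deg(v)\ge2$, and stays otherwise.

Every instruction is local. Lines 2, 4 and 6 are triggered by the round counter and take no extra round. Agents are selected in order of ID, and agents of one role at one node use the parameters of their smallest-ID member. The pointers are available whenever Move needs them: if an unsettled agent remains at $v$ after Fill, then $v$ has $p\ge1$ settled agents.

### 5.2. Correctness and analysis of the algorithm

Let $H$ be a spanning subgraph of $G$. A *Tarry walk on $H$* starts at a node $s$. In each step it tries a port of its current node, crossing the edge if it belongs to $H$ and staying otherwise. The ports of each node are tried in cyclic order. At $s$ this order begins anywhere, and at any other node it begins just after the port of first entry.

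**Lemma 5.1.** *If $H$ is connected, a Tarry walk on $H$ visits every node within $2m$ steps.*

*Proof.* Regard each port of $v$ as an arc out of $v$. The arc leads to the neighbour if the edge is in $H$, and is a loop otherwise. There are $2m$ arcs, and each node $v$ has $\deg(v)$ outgoing and $\deg(v)$ incoming arcs.

Let $W$ be the longest initial part of the walk that repeats no arc. It has at most $2m$ steps. Let $x$ be its last node. The next arc is a repeat, so by the cyclic order $W$ has left $x$ exactly $\deg(x)$ times. If $x\ne s$, then $W$ has entered $x$ exactly $\deg(x)+1$ times, which is impossible. Hence $x=s$, and $W$ enters each node as often as it leaves it.

Call a node *finished* if $W$ uses all its outgoing arcs, and therefore all its incoming arcs. The node $s$ is finished. Suppose $v\neq s$ is first entered from a finished node $u$. Then $W$ uses the arc from $v$ to $u$. This arc is last in the order at $v$, so $v$ is finished. By induction on the time of first visit, every node of $W$ is finished. Thus $W$ contains all $H$-neighbours of its nodes, and so it contains every node. ∎

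**Lemma 5.2.** *Suppose that phase $j$ begins with at most $n^{j+1}$ unsettled agents, all on one node, and that some node $z$ is not full when the phase ends. Then the phase ends with at most $n^j$ unsettled agents, all on one node.*

*Proof.* Since $z$ does not become full,

$(*)$ every unsettled agent that begins a round of this phase at $z$ settles there.

The convoy starts on one node and stays together. Call an epoch *blocked* if the convoy makes an attempt in each of its rounds and always fails. Scouts are created only at the ends of blocked epochs.

*The scouts.* Throughout a blocked epoch the convoy tries the same edge $e$. So every snapshot of that epoch equals $G-e$, and this graph is connected. If the scouts begin the epoch on one node, then by line 4 they follow a Tarry walk on $G-e$ for as long as any of them remains. Since $2m<n^2$, Lemma 5.1 and $(*)$ show that they all settle within the epoch. By induction, no earlier scout is left whenever line 6 creates new ones. Hence there are always at most $n^j$ scouts, all on one node.

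*The convoy.* It remains to show that the convoy is empty at the end of the phase. Suppose it is not. By line 2, its successful moves form an initial part of a Tarry walk on $G$. By Lemma 5.1 and $(*)$, it makes at most $2m$ such moves, so at most $2m$ epochs are not blocked. Each blocked epoch takes $n^j$ of its at most $n^{j+1}$ agents, so fewer than $n$ epochs are blocked. The phase thus has fewer than $2m+n\le n^2$ epochs, contradicting line 3. ∎

**Theorem 5.1.** *Let $k=pn+q$ with $p\ge0$ and $q\in\{1,2\}$. Suppose that $k$ co-located agents know $n$ and have f-2-f communication and 0-hop visibility. In every 1-bounded 1-interval connected graph, Algorithm 1 solves $k$-balanced dispersion within $n^4\lceil\log_n k\rceil+1$ rounds, using $O(\log n+\log(p+1))$ bits per agent.*

*Proof.* We first show that every node is full when line 7 is reached. This is trivial for $p=0$. Let $p\ge1$, and suppose some node is not full. Then it was not full at the end of any phase. Since $k\le n^J$, Lemma 5.2 applies to phases $J-1,\dots,0$ in turn and leaves at most one unsettled agent. At most $pn-1$ agents are settled, so $k\le pn$, a contradiction.

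Hence exactly $q$ agents are unsettled at line 7. Suppose two of them share a node $v$. If $\deg(v)=1$, the edge at $v$ is present by connectivity, so exactly one of them leaves. Otherwise they try edges to different neighbours, and at most one attempt fails. So the unsettled agents end on distinct nodes, and every load is $p$ or $p+1$.

The algorithm takes $n^4J+1$ rounds. Each agent stores a constant number of integers, each bounded by a polynomial in $n$ and $k$. As $k\le(p+1)n$, the memory bound follows. ∎

**Remark 5.1.** We have $\lceil\log_n k\rceil\le2+\log(p+1)/\log n$. Our time bound is therefore smaller than the $O(n^4\max\{\log n,\log p\})$ of [2] by a factor of order $\log n$. Distinct IDs force $k\le n^c$, so it is in fact $O(n^4)$.

## 6. Impossibility results

### 6.1. Temporally connected graphs

The next statement covers Theorems 5.1–5.3 of [2].

**Theorem 6.1.** *Let $G=K_n$ and $k=pn+q$. Suppose that either*

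*(a) $3\le q\le n-1$ and some initial load is at least $p+2$, or*

*(b) $3\le q\le n-3$ and the initial configuration is not dispersed.*

*Then the adversary can prevent dispersion forever while keeping the graph temporally connected. This holds for any memory, node storage, knowledge, visibility and communication.*

*Proof.* If some initial load is at least $p+2$, let $x(v)$ denote the current load of $v$ minus $p$. Otherwise (b) holds and some initial load is at most $p-1$. In that case let $x(v)$ denote $p+1$ minus the current load. In both cases $\sum_v x(v)\ge3$ at all times, and initially some node $u$ has $x(u)\ge2$. No configuration with such a node is dispersed.

For one round the adversary presents two disjoint cliques, on $\{u\}$ and on the remaining nodes. It then picks $w\ne u$ with $x(w)$ largest. We have $x(u)+x(w)\ge3$. This is clear if $x(w)\ge1$, and otherwise all the other terms of $\sum_v x(v)$ are nonpositive. In the next round it presents disjoint cliques on $\{u,w\}$ and on the remaining nodes. Afterwards one of $u,w$ has $x\ge2$, and the adversary repeats with that node as $u$.

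For temporal connectivity, take these two rounds and the following one. From any node, a walker can be in $\{u,w\}$ after the first round, and at whichever of $u,w$ it prefers after the second. In the third round one of $u,w$ is adjacent to all nodes outside $\{u,w\}$. Such triples of rounds recur forever. ∎

### 6.2. $\ell$-bounded 1-interval connected graphs

The next statement covers Theorems 6.1–6.4 of [2], in the parameter ranges proved there.

**Theorem 6.2.** *Suppose the agents have either (i) 1-hop visibility and f-2-f communication, or (ii) 0-hop visibility and global communication. Even with unlimited memory and node storage, and with knowledge of $n$, $k$ and $\ell$, they cannot solve $k$-balanced dispersion in $\ell$-bounded 1-interval connected graphs in the following cases.*

*(a) $\ell\ge1$, $k=pn$, the initial configuration is not dispersed, and $G$ is a ring, with $n\ge4$ under (i) and $n\ge3$ under (ii).*

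*(b) $G=K_n$, $n^2\le\ell$, $k=pn+q$ with $5\le q\le n-1$, and some initial load is at least $p+2$.*

*Proof.* Fix the history before a round. Under (i), the decisions at a node depend on the new snapshot only through the edges present at that node. Under (ii), they do not depend on it at all.

(a) The adversary presents the whole ring unless this would make every load $p$. In that event some edge $uv$ would carry a nonzero net flow of agents, and the adversary deletes it. Under (ii), the load of $u$ then ends different from $p$. Under (i), let $v,u,u',u''$ be four consecutive nodes. The flow on $u'u''$ is unchanged, so the total load of $\{u,u'\}$ ends different from $2p$.

(b) We keep some load at least $p+2$. Order the nodes $w_1,\dots,w_n$ so that their loads satisfy $a_1\ge\dots\ge a_n$. Then
$$a_1+a_2+a_3+a_4\ge4p+5.$$
If $a_4\ge p+1$, this follows from $a_1\ge p+2$. Otherwise all later loads are at most $p$, and it follows from $q\ge5$.

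The adversary presents the path $w_1\cdots w_n$ unless this would make every load at most $p+1$. In that event the net flow $f$ from $w_2$ to $w_3$ would satisfy $a_1+a_2-f\le2p+2$. The adversary then replaces $w_4w_5$ by $w_1w_5$, which leaves $f$ unchanged. Now $\{w_3,w_4\}$ ends with $a_3+a_4+f\ge2p+3$ agents, so one of these nodes has at least $p+2$. Both snapshots are connected and miss fewer than $n^2\le\ell$ edges. ∎

## 7. $k$-balanced dispersion in $\ell$-bounded 1-interval connected graphs

The next statement gives Theorem 7.2 of [2].

**Theorem 7.1.** *With global communication and 1-hop visibility, $k\ge1$ arbitrarily placed agents solve $k$-balanced dispersion in any $\ell$-bounded 1-interval connected graph within $2k+1$ rounds, using $O(\log n)$ bits each.*

*Proof.* In each round the agents name every occupied node by its smallest ID and broadcast their views. By connectivity, if there is an empty node, then some agent sees one. So all agents know the largest load $M$ and the smallest load $\mu$. They terminate if $M-\mu\le1$.

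Otherwise, let $u$ be the node of load $M$ with the smallest name, and consider the shortest paths in the snapshot from $u$ to the set of nodes of load $\mu$. Only the last node of such a path can be empty, so the agents know all these paths. They choose the one with the lexicographically least port sequence. The smallest-ID agent on each of its nodes, except the last, moves one edge forward. This transfers one unit of load from the first node to the last.

Let $\Phi$ be the sum of the distances of the loads from the interval $[\lfloor k/n\rfloor,\lceil k/n\rceil]$. Initially $\Phi\le2k$. Since $M>k/n>\mu$, a transfer increases neither of the two affected distances. Since $M-\mu\ge2$, it decreases at least one. So there are at most $2k$ transfers. Only IDs are kept between rounds. ∎

## 8. Conclusion

Rooted balanced dispersion of $pn+1$ or $pn+2$ agents that know $n$, in 1-bounded 1-interval connected graphs, follows from Tarry's traversal and one count of epochs. The proof that Algorithm 1 fills every node needs only a positive surplus $q$, and the restriction $q\le2$ enters in the last round. The case $3\le q\le n-1$ with f-2-f communication and 0-hop visibility, posed in [2], is not settled here.
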